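# A Cube-Root Law for the Deviation-of-Information of Poisson Sensors that Share a Constant-Rate Link without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deviation-of-information (DoI) measures how far the reading of a monitor lags behind a sensor signal. For one sensor, time-triggered and event-triggered sampling have been observed to give similar DoI. We show that for many sensors neither is optimal, and we determine the optimum to second order. In our model, $N$ independent Poisson counters of rate $\lambda$ share a clock and a first-in first-out link with unit service time. They receive no feedback. The DoI bound may be violated with probability $e^{-\ell}$, where $N\to\infty$, $\ell/\ln N\to\infty$, and $\ell\le N^{1/2-\zeta}$ for a fixed $\zeta>0$. We prove that the smallest bound attainable by any causal policy is
$$\lambda N+(3+o(1))(\lambda^2N\ell/4)^{1/3}.$$
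It is attained by an event trigger that is anchored to a periodic schedule. The best time-triggered and event-triggered systems both exceed $\lambda N$ by order $\sqrt{N\ell}$.

## I. Introduction

We study $N$ sensors that count random events and report their counts to a monitor through one shared queue. Each sensor decides when to send from its own signal and a common clock. It observes neither the queue nor the other sensors. The monitor holds the last count that it received from each sensor. The number of events missing from this count is the deviation-of-information (DoI) of Noroozi and Fidler [1].

For a single sensor, [1] derives DoI tail bounds for two policies. A time-triggered system sends periodically. Its traffic is smooth, but the number of events per update is random. An event-triggered system fixes the number of events per update, but its irregular traffic causes queueing. In the numerical results of [1] these effects nearly cancel. This raises the question whether the randomness of the signal must always be paid for in full, either at the sensor or in the queue.

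We answer this question for many Poisson sensors of rate $\lambda$ on a link with unit service time. Serving every sensor once takes time $N$, so a DoI of about $\lambda N$ is unavoidable. Policies differ in the excess over $\lambda N$. Let $\varepsilon=e^{-\ell}$ be the violation probability. For $N\to\infty$ and $\ln N\ll\ell\le N^{1/2-\zeta}$ we obtain the following results.

| Class of policies | Smallest excess, up to a factor $1+o(1)$ |
|---|---|
| Signal-agnostic, including time-triggered | $\sqrt{2\lambda N\ell}$ |
| Non-arithmetic renewal, including event-triggered | $\lambda\sqrt{N\ell/2}$ |
| **All causal policies without feedback** | $3(\lambda^2N\ell/4)^{1/3}$ |

The two classical policies thus tie in order of magnitude, and both are worse than the optimum by the unbounded factor $\Theta((N\ell)^{1/6})$.

The optimal policy is simple. Every sensor has periodic deadlines, staggered across sensors. If its event threshold is reached first, the sensor sends early and skips its next deadline. The schedule is never restarted. Informally, a threshold of $\lambda(N+\Delta)$ events keeps the updates about $N/(2\lambda\Delta)$ ahead of their deadlines. This causes a queueing delay of $\sqrt{N\ell/(\lambda\Delta)}$. Minimizing the sum of $\Delta$ and this delay gives the cube root.

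Our main contribution is the converse with the matching constant. It covers policies that have unlimited memory, vary in time, randomize, and differ between sensors. We also show that the law is due to the absence of feedback: instantaneous acknowledgements allow an excess of $O(N^{1/4}\ell^{1/2})$.

Sec. II reviews related work and Sec. III defines the model. Sec. IV derives workload bounds. Sec. V proves the main result and compares the policies. Sec. VI concludes.

## II. Related Work

Without a network, event-triggered sampling can outperform periodic sampling at the same rate [2]. Contention for a shared medium can reverse this order [3], and so can the coupling of many agents in a consensus problem [4]. These works compare given triggering rules under a mean-square cost.

For one Wiener source and a queue with acknowledgements, the mean-square optimal sampler is a threshold policy [5]. For one Poisson counter, [6] computes the mean error of periodic, threshold, and zero-wait sampling. The DoI of a counter is also known as version age [7].

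Closest to our work are [1] and its sequel [8], which adds a minimal and a maximal update interval to the event trigger. We take the metric and the feedback-free setting from [1]. That paper allows more general signals and service times, and it gives upper bounds for specified policies of one sensor. We are not aware of an earlier second-order lower bound over all feedback-free policies of many sensors.

Two queueing models are related to our upper bounds. Periodic sources with independent uniform phases cause workload fluctuations of order $\sqrt N$ [9]. The same effect limits event-triggered systems. Queues with scheduled arrivals and independent perturbations are analyzed in [10] through sums of Bernoulli variables, as we do in Lem. 3. Our perturbations are generated by the signal and are dependent over time. In the converse, we bound a variance by stopping a supermartingale that lies above an obstacle. This step is inspired by the convex-order results of El Karoui and Meziou [11], although we use none of their theorems.

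## III. Sensor Model and Performance Metrics

### A. Sensor Model

The signals $C_1,\dots,C_N$ are independent Poisson processes of rate $\lambda>0$. We write $C_i(u,t)$ for the number of events in $(u,t]$. Sensor $i$ generates updates at times $A_i(1)\le A_i(2)\le\dots$, finitely many in any bounded interval. Each update carries the current count. All updates join one work-conserving, lossless, first-in first-out queue with service time one. The queue is initially empty. Delivery times are denoted $D_i(n)$, and $A_i(0)=D_i(0)=0$.

A policy is *feedback-free* if the $A_i(n)$ are stopping times of the filtration generated by $C_i$ and an independent private random seed. The rules of all sensors may be designed jointly, with knowledge of all parameters. We distinguish three special cases.

*1) Signal-agnostic policies:* The update times are independent of the signals. An example is the *time-triggered system* $A_i(n)=(n-1)N+i$.

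*2) Renewal policies:* The update times of each sensor form a delayed renewal process. The inter-update distribution is non-arithmetic and the same for all sensors. An example is the *event-triggered system*, which sends at every $\alpha$th event. We start its counters uniformly on $\{0,\dots,\alpha-1\}$. The class also includes event triggers with distinct minimal and maximal intervals, if the timers and the counter restart at each update.

*3) The anchored system:* Let $w=N+1$ and let $\alpha>\lambda w$ be an integer. Sensor $i$ has deadlines $\tau_i(n)=(n+i/N)w$. With updates numbered by their deadlines, it sends at
$$A_i(n)=\min\{G_i(n),\tau_i(n)\},\tag{1}$$
where $G_i(n)$ is the time of the $\alpha$th event after $A_i(n-1)$. The *lead* $U_i(n)=\tau_i(n)-A_i(n)$ is a Markov chain with the Lindley transition $U\mapsto(U+w-\Gamma)^+$. Here $\Gamma$ is Erlang with $\alpha$ phases of rate $\lambda$. Since $\mathsf E\Gamma>w$, the chain has a stationary version. Each sensor uses its seed to start in this steady state, as if it had been running forever.

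### B. Definition of Performance Metrics

The DoI of sensor $i$ is $\Phi_i(t)=C_i(A_i(n^*),t)$, where $n^*$ is its last update delivered by time $t$. The DoI bound $\Phi_\varepsilon$ of a policy is the smallest integer $x$ with
$$\limsup_{T\to\infty}\frac1{NT}\int_0^T\sum_{i=1}^N\mathsf P[\Phi_i(t)>x]\,dt\le\varepsilon.\tag{2}$$
Its minimum over all feedback-free policies is $\Phi^*_\varepsilon$.

Let $\ell=\ln(1/\varepsilon)$. All limits are taken for fixed $\lambda$ and $\zeta>0$ in the regime
$$N\to\infty,\qquad \ell/\ln N\to\infty,\qquad \ell\le N^{1/2-\zeta}.\tag{3}$$
A quantity is *negligible* if it is $O(N^{-c})$ for every $c$. In particular, $\varepsilon^\eta$ is negligible for each fixed $\eta>0$. We use the scales
$$h=(N\ell/\lambda)^{1/3},\qquad s=\frac N{\lambda h},\qquad \kappa=\frac sh .$$
They will be the orders of the delay, of the lead, and of the number of rounds over which the lead changes. They satisfy $s\ell=h^2$ and $\kappa N=\lambda s^2$. Moreover,
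$$\ell\ll h\ll\sqrt N\ll s\ll N,\tag{4}$$
where each ratio grows at least like a fixed power of $N$.

## IV. Delay Statistics

In this section we bound the workload of the shared queue. The two auxiliary lemmas are also used in the converse.

### A. Queueing Model

Let $M(u,t)$ be the number of updates generated in $(u,t]$, and let $Q(t)$ be the workload at time $t$. Rounding the length of the current busy period gives
$$Q(t)\le1+\sup_{r\in\mathbb N}\{M(t-r,t)-r\}.\tag{5}$$
For upper bounds we may extend the traffic to negative times, since this can only increase $Q$.

If $Q(t-z)\le z$, every update generated by $t-z$ is delivered by $t$. In the event-triggered and anchored systems, fewer than $\alpha$ events wait at a sensor. Hence
$$\mathsf P[\Phi_i(t)>\alpha+c]\le\mathsf P[Q(t-z)>z]+\mathsf P[C_i(t-z,t)>c].\tag{6}$$

### B. Statistical Characterization

Let $B$ be a sum of independent indicators, or a Poisson variable, with variance $V$. For $\theta,z>0$, the Bennett and Bernstein bounds state that
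$$\ln\mathsf E e^{\pm\theta(B-\mathsf EB)}\le V(e^\theta-1-\theta),\qquad \mathsf P[\pm(B-\mathsf EB)\ge z]\le e^{-z^2/(2V+2z/3)}.\tag{7}$$
The second bound follows from the first by Chernoff's method.

We also use Kolmogorov's converse inequality [12, Th. 5.2.2]. For each $\eta>0$ there is a constant $c$ such that
$$\mathsf P[B-\mathsf EB\ge z]\ge e^{-(1+\eta)z^2/(2V)}\quad\text{if }c\sqrt V\le z\le V/c.\tag{8}$$
The Poisson case is a limit of the binomial case.

**Lemma 1 (Upward fluctuations).** *Fix $\rho\in(0,1)$ and let $V_0/\ell\to\infty$. For large $N$, every such $B$ with $V\ge V_0$ and $\mathsf P[B\ge b]\ge N^{-5}$ satisfies*
$$\mathsf P\big[B\ge b+\rho\sqrt{2V\ell}\big]\ge\varepsilon^\rho .$$

*Proof.* By (7), $b-\mathsf EB\le O(\sqrt{V\ln N}+\ln N)=o(\sqrt{V\ell})$. Apply (8) with $z=\rho'\sqrt{2V\ell}$, where $\rho<\rho'<\sqrt\rho$, and with $\eta$ sufficiently small. ∎

**Lemma 2 (Distribution of the lead).** *Fix $\delta>0$. Let $\alpha=\lceil\lambda(N+\delta h)\rceil$ and $w\in\{N,N+1\}$. For independent copies $\Gamma_r$ of $\Gamma$, define*
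$$S_k=\sup_{1\le r\le k}\{rw-\Gamma_1-\dots-\Gamma_r\}.$$
*Let $\gamma>0$ solve $\gamma w=\alpha\ln(1+\gamma/\lambda)$. Then $\mathsf P[S_k\ge z]\le e^{-\gamma z}$ and $\gamma s\to2\delta$. If $k/\kappa\to\infty$ or $k=\infty$, then $\mathsf P[S_k\ge bs]\to e^{-2\delta b}$ for every $b>0$.*

*Proof.* We have $\mathsf Ee^{\gamma(w-\Gamma)}=1$, so Doob's maximal inequality gives the first claim. This is Kingman's bound. The equation for $\gamma$ reads
$$\frac{\ln(1+\gamma/\lambda)}{\gamma/\lambda}=1-(1+o(1))\frac{\delta h}N,$$
which yields $\gamma s\to2\delta$.

The increments $w-\Gamma_r$ have mean $-(1+o(1))\delta s/\kappa$ and variance $(1+o(1))s^2/\kappa$. Scale time by $\kappa$ and space by $s$. By Donsker's theorem for the underlying exponential variables, the walk converges on bounded intervals to a Brownian motion with drift $-\delta$. The all-time maximum of that process has tail $e^{-2\delta b}$. Taking longer and longer intervals gives the lower limit, and the first claim gives the upper limit. ∎

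### C. Statistical Performance Bounds

**Lemma 3 (Workload bounds).** *Under (3), the following hold uniformly in $t$.*

*(a) Fix $\delta>0$ and $d>\delta^{-1/2}$. In the anchored system with $\alpha=\lceil\lambda(N+\delta h)\rceil$, the ratio $\mathsf P[Q(t)>dh]/\varepsilon$ is negligible.*

*(b) Fix $\eta>0$. In the event-triggered system with $\alpha=\lceil\lambda(N+2)\rceil$, we have $\mathsf P[Q(t)>(1+\eta)\sqrt{N\ell/2}]=o(\varepsilon)$.*

*Proof.*

*a) Anchored system:* Let $Y(t)$ count the sensors that, at time $t$, have already sent the update for their first deadline after $t$. Every update is sent by its deadline. The stationary lead is distributed as $S_\infty^+$. Thus, except with probability $Ne^{-\gamma w}$, no sensor is two updates ahead at time $t$. The deadlines of all sensors form a grid of mesh $w/N$, so in that case
$$M(u,t)\le(t-u)N/w+1+Y(t)-Y(u)\quad\text{for all }u<t.$$
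With (5),
$$Q(t)\le2+\sup_{r\in\mathbb N}\Big\{Y(t)-Y(t-r)-\frac r{N+1}\Big\}.\tag{9}$$
Since $Y\le N$, only terms with $r<N(N+1)$ can be positive.

Let $\pi(z)=\mathsf P[S_\infty\ge z]$. Then $Y(t)$ is a sum of independent indicators whose means are the values of $\pi$ on a grid of mesh $w/N$ in $(0,w]$. As $\pi$ is monotone, $|\mathsf EY(t)-\mathsf EY(u)|\le1$. As $\pi(1-\pi)$ is unimodal,
$$\operatorname{Var}Y(t)\le v:=1+\int_0^\infty\pi(z)(1-\pi(z))\,dz=(1+o(1))\frac s{4\delta}.$$
The last step uses Lem. 2 and dominated convergence.

The leads have the same joint law as the variables $\sup_{k\ge0}\sum_{j=n-k+1}^n(w-\Gamma_{i,j})$ with independent $\Gamma_{i,j}$. In this representation, $Y(t)$ and $Y(u)$ are both non-increasing functions of independent variables. Harris' correlation inequality therefore gives
$$\mathsf Ee^{\theta(Y(t)-Y(u))}\le\mathsf Ee^{\theta Y(t)}\,\mathsf Ee^{-\theta Y(u)}.$$
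Hence the upper tail of $Y(t)-Y(u)$ obeys (7) with $V=2v$. A union bound in (9) yields
$$\mathsf P[Q(t)>z+3]\le Ne^{-\gamma w}+N(N+1)\exp\Big(-\frac{z^2}{4v+2z/3}\Big).$$
For $z=dh-3$ the last exponent is $-(1+o(1))d^2\delta\ell$, where $d^2\delta>1$. Also $\gamma w\sim2\delta\lambda h\gg\ell$. This proves (a).

*b) Event-triggered system:* The counter of sensor $i$ at time $t-r$ is uniform and independent of $C_i(t-r,t)$. Given $C_i(t-r,t)$, the number of its updates in the interval thus has mean $C_i(t-r,t)/\alpha$ and takes at most two adjacent values. Hoeffding's lemma gives
$$\ln\mathsf Ee^{\theta M(t-r,t)}\le N\theta^2/8+N\lambda r(e^{\theta/\alpha}-1).$$
For $\theta=\sqrt{8\ell/N}$ and large $N$, the right side is at most $\ell+\theta rN/(N+1)$. Summing Chernoff bounds in (5), we obtain
$$\mathsf P[Q(t)>z+1]\le\frac{N+1}\theta\,e^{\ell-\theta z}.$$
Since $\theta\sqrt{N\ell/2}=2\ell$, claim (b) follows. ∎

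## V. DoI Bounds

We first state the main result and prove its upper bound. The converse and the comparison with other policies follow.

### A. Analysis

**Theorem 1 (Cube-root law).** *Consider $N$ independent Poisson sensors of rate $\lambda$ that share a first-in first-out link with unit service time. In the regime (3), the smallest DoI bound of any feedback-free policy is*
$$\Phi^*_\varepsilon=\lambda N+(3+o(1))\Big(\frac{\lambda^2N\ell}4\Big)^{1/3}.$$
*The anchored system with $\alpha=\lceil\lambda N+(\lambda^2N\ell/4)^{1/3}\rceil$ attains this expansion.*

The optimal system spends one third of the excess on its threshold and two thirds on queueing. In terms of $h$, the theorem states that $\Phi^*_\varepsilon=\lambda(N+(y^*+o(1))h)$, where
$$y^*=\min_{\delta>0}\{\delta+\delta^{-1/2}\}=3\cdot4^{-1/3}.\tag{10}$$
The minimum is attained at $\delta=4^{-1/3}$.

*Proof of the upper bound.* Take $\delta=4^{-1/3}$, $d>\delta^{-1/2}$, and $\eta>0$. Use (6) with $z=dh$ and $c=\lambda(d+\eta)h$. The first term is $o(\varepsilon)$ by Lem. 3(a). The second is $e^{-\Omega(h)}=o(\varepsilon)$ by (7) and (4). Hence $\Phi_\varepsilon\le\lambda(N+(\delta+d+\eta)h)+1$ for large $N$. Let $d\downarrow\delta^{-1/2}$ and $\eta\downarrow0$. ∎

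### B. Converse

Fix $y>0$. Suppose that, for infinitely many $N$, some feedback-free policy satisfies (2) with $x=\lambda(N+yh)$. We show that $y\ge y^*$. Limits are taken along these $N$, and $N$ is assumed large.

The proof iterates two implications. If almost all updates respect a threshold of $\lambda(N+\delta h)$ events, the traffic must have a certain variance. This variance causes delays of about $h/\sqrt\delta$ too often to be ignored, which forces the threshold down to $\lambda(N+(y-\delta^{-1/2})h)$. If $y<y^*$, the threshold keeps falling until the link is overloaded.

We need the auxiliary scales
$$\omega=\ln^2N,\quad \xi=2\omega\sqrt N,\quad g=\omega^4s,\quad R=\omega^9s,\quad L=\omega^{14}s,$$
and a horizon $H=KN$ of $K=\lceil\omega^3\kappa\rceil$ rounds. By (4),
$$h\ll\xi\ll s\ll\omega\sqrt H\ll Kh\ll g\ll R\ll L\ll N/\omega,\qquad H=o(N^2).\tag{11}$$

#### 1) Conditioning

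By (2) and averaging, there is a time $t_0$ with
$$\sum_{j=0}^{N^2}\sum_i\mathsf P[\Phi_i(t_0+j)>x]\le2N^3\varepsilon .$$
Move the origin to $t_0$. Let $\mathcal V$ be the event that $\Phi_i(j)>x$ for some sensor $i$ and some integer $j\in[0,N^2]$. Let $\mathcal R$ be the event that
$$|C_i(u,t)/\lambda-(t-u)|\le\omega\sqrt{1+t-u}\quad\text{for all }i\text{ and }0\le u\le t\le N^2.\tag{12}$$
By (7), a union bound over integer endpoints, and monotonicity, $\mathsf P[\mathcal R^c]$ is negligible.

Let $a_i$ be the first update time of sensor $i$ after the origin. Condition on the seed and history of each sensor $i$ up to $a_i$. By Markov's inequality, we can fix these histories so that conditionally
$$\mathsf P[\mathcal V]\le N^4\varepsilon\quad\text{and}\quad\mathsf P[\mathcal R^c]\text{ is negligible}.\tag{13}$$
All probabilities in the converse refer to this conditional law. The sensors remain independent, the $a_i$ are constants, and $C_i$ is Poisson after $a_i$.

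Put $\mathcal G=\mathcal R\setminus\mathcal V$ and $\bar{\mathsf E}X=\mathsf E[X1_{\mathcal G}]$. On $\mathcal G$, (12) limits the growth of the DoI between integer times, so
$$\Phi_i(t)\le x':=\lambda(N+(y+1)h)\quad\text{for all }t\in[0,N^2].\tag{14}$$

Renumber the updates so that $A_i(0)=a_i$. For $m=(i,n)$ with $n\ge0$, write $A_m=A_i(n)$ and $m\pm r=(i,n\pm r)$. The *nominal time* of $m$ is $b_m=a_i+nN$, and its *advance* is $Z_m=b_m-A_m$. Let $M_0(t)=\#\{m:b_m\le t\}$. A *repeat* in an interval is an update whose sensor has already generated an update in that interval.

#### 2) Sample paths

**Lemma 4 (Sample-path constraints).** *On $\mathcal G$ the following hold.*

*(i) For $0\le u\le t\le3H$, we have $Q(t)\le\xi$ and $M(u,t)\le t-u+\xi$. The interval $(t,t+N]$ contains at most $\xi$ idle time and at most $2\xi$ repeats.*

*(ii) All $a_i\le N+\xi$, and $|M_0(t)-t|\le4\xi$ for $t\ge0$.*

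*(iii) If $A_m\le2H$ and $0\le r\le2K$, then $A_{m+r}\le A_m+rN+g$. In particular, $A_m\le b_m+g$ if $b_m\le2H$.*

*(iv) For $0<z\le N$, at most $4Hg/z$ updates generated by time $H$ have advance at least $z$.*

*Proof.* (i) By (12), every sensor sees more than $x'$ events in $(t,t+N+\xi]$. By (14), it has an update that is both generated and delivered in this interval. These $N$ updates are served after the workload $Q(t)$. Hence $Q(t)\le\xi$, and the idle time in the interval is at most $\xi$. Next, $M(u,t)\le t-u+Q(t)$. The interval therefore contains at most $N+2\xi$ updates. All $N$ sensors appear, so at most $2\xi$ updates are repeats.

(ii) The same argument gives $a_i\le N+\xi$. For $0\le u\le N+\xi$, apply (i) to $(0,u]$ and $(u,N+\xi]$. This gives $u-2\xi\le\#\{i:a_i\le u\}\le u+\xi$. Summing over rounds proves the claim.

(iii) By (11) and (12), the sensor sees more than $rx'$ events in $(A_m,A_m+rN+g]$. If it generated fewer than $r$ further updates by the end of this interval, one of at most $r$ gaps would contain more than $x'$ events. This contradicts (14).

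(iv) For $t\le H+N$, parts (i)–(iii) give
$$\#\{m:A_m\le t<b_m\}\le M(0,t)-M_0(t-g)\le2g.$$
Integrate over $[0,H+N]$. Each update in question contributes at least $z$. ∎

For fixed real $\delta$, let $\alpha=\lceil\lambda(N+\delta h)\rceil$. For $m=(i,n)$ with $n\ge1$, let $G_m$ be the time of the $\alpha$th event of sensor $i$ after $A_{m-1}$. We call $m$ *$\delta$-overdue* if $A_m>G_m$. We call $\delta$ *admissible* if
$$\bar{\mathsf E}\,\#\{m:\ m\text{ is }\delta\text{-overdue and }A_m\le H\}=o(H).$$
Every number larger than an admissible one is admissible. By (14), $y+2$ is admissible.

**Lemma 5 (Capacity).** *No $\delta<0$ is admissible.*

*Proof.* Suppose that $\delta<0$ is admissible. Let $\nu_i$ count the overdue updates of sensor $i$ up to time $H$. Choose a sample path in $\mathcal G$ with $\sum_i\nu_i=o(H)$.

For $n\le K-2$ we have $A_i(n)\le H$, and $(a_i,A_i(n)]$ contains at most $n\alpha+\nu_i(x'-\alpha)$ events. By (12),
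$$Z_{(i,n)}\ge n|\delta|h-O(h)\nu_i-O(\omega\sqrt H).$$
Let $T=(K-2)N$. The updates with $b_m\le T$ include all those with $n\le K-4$ and none with $n>K-2$. Using Lem. 4 and (11),
$$5\xi H\ge\int_0^T\big(M(0,t)-M_0(t)\big)dt\ge\sum_{m:\,b_m\le T}Z_m\ge\big(\tfrac12-o(1)\big)|\delta|KhH .$$
This contradicts $\xi\ll Kh$. ∎

#### 3) A low threshold forces variance

Let $B(u,t)$ be the number of sensors that generate an update in $(u,t]$. In the absence of feedback, it is a sum of independent indicators.

**Lemma 6 (Variance of the traffic).** *Let $\delta>0$ be admissible. There is a deterministic set $\mathcal T\subset[0,H]$ of measure $(1-o(1))H$ such that*
$$\operatorname{Var}B(u,t)\ge(1-o(1))\frac s{2\delta}$$
*uniformly over $u,t\in\mathcal T$ with $L\le t-u\le2\omega L$.*

*Proof.* We show that each endpoint of the interval contributes $s/(4\delta)$.

*a) The threshold constraint:* Let $F_m(u)=\mathsf P[A_m\le u]$, and define
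$$e(u)=\sum_i\sum_{n=1}^K\mathsf P[G_{(i,n)}\le u<A_{(i,n)}].$$
On $\mathcal G$, (12) and (14) imply $A_m-G_m\le O(h)$ whenever $G_m\le H$. Admissibility therefore gives $\int_0^{H-N}e(u)\,du=o(hH)$. Since $\kappa h=s$, we can choose an integer $k$ with
$$k/\kappa\to\infty,\qquad k\le\omega\kappa,\qquad k\int_0^{H-N}e(u)\,du=o(sH).\tag{15}$$
By the strong Markov property, $G_m-A_{m-1}$ is distributed as $\Gamma$ and is independent of $A_{m-1}$. Thus
$$F_m(u)\ge\mathsf EF_{m-1}(u-\Gamma)-\mathsf P[G_m\le u<A_m].\tag{16}$$

From here on, $t$ ranges over $[(k+3)N,H-2N]$, an interval of length $(1-o(1))H$. Define
$$\mathcal I(t)=\{m:t-R<b_m\le t+R\}.$$
Its members $(i,n)$ belong to distinct sensors and satisfy $k<n\le K$.

*b) The capacity constraint:* Fix $1\le r\le k$ and $0\le z\le g$, and put $t'=t-rN+z$. Define the counts
$$\Sigma=\#\{m\in\mathcal I(t):A_m\le t\},\qquad \Sigma'=\#\{m\in\mathcal I(t):A_{m-r}\le t'\},$$
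$$\Sigma^+=\#\{m:b_m>t+R,\ A_m\le t\},\qquad W(t)=\#\{m:b_m>t+R,\ t<A_m\le t+2g\}.$$
On $\mathcal G$, all updates with $b_m\le t-R$ are generated by $t$. Hence
$$M(0,t)=M_0(t-R)+\Sigma+\Sigma^+.$$
Consider an update that is generated by $t'$ and has nominal time above $t+R-rN$. By Lem. 4(iii), its $r$th successor is counted in $\Sigma^++W(t)$. Also, $M_0(t-R-rN)=M_0(t-R)-rN$. Therefore
$$M(0,t')\le M_0(t-R)-rN+\Sigma'+\Sigma^++W(t).$$
Subtracting and using $M(t',t)\le rN-z+\xi$ gives $\Sigma'\ge\Sigma+z-\xi-W(t)$. As $\mathsf P[\mathcal G^c]$ is negligible,
$$\sum_{m\in\mathcal I(t)}F_{m-r}(t-rN+z)\ge\sum_{m\in\mathcal I(t)}F_m(t)+z-\xi-1-\bar{\mathsf E}W(t).\tag{17}$$

*c) Combining the constraints:* For $p\in(0,1)$, let $J=\{m\in\mathcal I(t):F_m(t)\le p\}$, and define
$$X_p=\sum_{m\in J}F_m(t),\qquad X'_p=\sum_{m\in\mathcal I(t)\setminus J}(1-F_m(t)),\qquad \Psi_r(u)=\sum_{m\in J}F_{m-r}(u).$$
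On the left of (17), each term outside $J$ is at most one. Consequently,
$$\Psi_r(u)\ge X_p-X'_p+z-\xi-1-\bar{\mathsf E}W(t)\quad\text{if }u\ge t-rN+z.\tag{18}$$

Introduce the auxiliary backward walk $t_r=t-\Gamma_1-\dots-\Gamma_r$. By (16), the sequence
$$\Psi_r(t_r)-\sum_{j<r}e(t_j),\qquad0\le r\le k,$$
is a supermartingale that starts at $X_p$.

Take $S_k$ from Lem. 2 with $w=N$. Its law is continuous, so there is a quantile $\beta(p)$ with $\mathsf P[S_k\ge\beta(p)]=p$. Suppose that $0\le\beta(p)\le g$. Stop the walk at the first $r\ge1$ with $t_r\ge t-rN+\beta(p)$, and at $k$ at the latest. The level is reached with probability $p$, and then (18) applies. Otherwise we use $\Psi_k\ge0$. Optional stopping yields
$$(1-p)X_p+pX'_p\ge p\beta(p)-f(t),\tag{19}$$
where
$$f(t)=\xi+1+\bar{\mathsf E}W(t)+\sum_{j<k}\mathsf Ee(t_j).$$

For every $F\in[0,1]$,
$$2\int_0^1\big[(1-p)F\,1_{F\le p}+p(1-F)\,1_{F>p}\big]dp=F(1-F).$$
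By Lem. 2, $\beta(p)/s\to\ln(1/p)/(2\delta)$ for each $p$, so $0\le\beta(p)\le g$ eventually. Integrate (19) over those $p$ that satisfy this condition. Fatou's lemma and $\int_0^1p\ln(1/p)\,dp=1/4$ give
$$v(t):=\sum_{m\in\mathcal I(t)}F_m(t)(1-F_m(t))\ge(1-o(1))\frac s{4\delta}-2f(t).\tag{20}$$
The $o(1)$ term does not depend on $t$.

*d) The error terms:* Call $m$ *stray* if $Z_{m+1}\ge L/2$. Let $W'(t)$ count the stray members of $\mathcal I(t)$. An update counted by $W(t)$ has advance at least $R-2g$. On $\mathcal G$, Lem. 4(iv) gives
$$\int W(t)\,dt\le2g\,\frac{4Hg}{R-2g}=o(sH),\qquad\int W'(t)\,dt\le2R\,\frac{8Hg}L=o(sH).$$
Together with (15) and $\xi\ll s$, this shows that $f+\bar{\mathsf E}W'$ has integral $o(sH)$. By Markov's inequality, it is uniformly $o(s)$ on a set $\mathcal T$ of measure $(1-o(1))H$.

*e) The two endpoints:* Let $u,t\in\mathcal T$ with $L\le t-u\le2\omega L$. By (11), the sets $\mathcal I(u)$ and $\mathcal I(t)$ are disjoint, and all their members belong to distinct sensors.

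Consider a member $m$ that is not stray, on $\mathcal G$. By Lem. 4(iii) and (11), we have $A_{m-1}\le u$, $A_{m+1}>t$, and $b_m-L/2-g<A_m\le b_m+g$. The indicator of its sensor in $B(u,t)$ therefore equals $1_{A_m\le t}$ if $m\in\mathcal I(t)$, and $1_{A_m>u}$ if $m\in\mathcal I(u)$.

The variances of two indicators differ by at most the probability that the indicators differ. Thus
$$\operatorname{Var}B(u,t)\ge v(u)+v(t)-\bar{\mathsf E}W'(u)-\bar{\mathsf E}W'(t)-1,$$
and (20) completes the proof. ∎

#### 4) Variance forces a lower threshold

**Lemma 7 (Iteration).** *If $\delta>0$ is admissible, then so is every $\delta'>y-\delta^{-1/2}$.*

*Proof.* Choose $d>0$, $\eta>0$, and $\rho\in(0,1)$ with
$$d>y-\delta',\qquad\rho\,\delta^{-1/2}>d+3\eta.$$
In this proof, overdue means $\delta'$-overdue. For an integer $0\le t<H$, slot $t$ is the interval $(t,t+1]$.

*a) Slots that exclude overdue updates:* Suppose that sensor $i$ generates an overdue update in slot $t$ and that $Q(t)\ge dh+2$. The update is still undelivered at the integer time $t^*=t+1+\lceil dh\rceil$. Hence $\mathcal V$ occurs if
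$$C_i(t+1,t^*)>\lambda(y-\delta')h.\tag{21}$$
Condition (21) holds on $\mathcal R$. So on $\mathcal G$, a slot with $Q(t)\ge dh+2$ contains no overdue update.

Call slot $t$ *exposed* if, for some integer $0\le u<t$,
$$\mathsf P[B(u,t)\ge t-u+dh+3]\ge\varepsilon^\rho .$$
In this case the sensors other than $i$ cause $Q(t)\ge dh+2$ on an event that has probability at least $\varepsilon^\rho$ and is independent of sensor $i$. Given an overdue update of sensor $i$ in the slot, (21) has probability at least $1/2$. By (13), such an update has probability at most $2N^4\varepsilon^{1-\rho}$, which is negligible. With probability $1-o(1)$, no exposed slot contains an overdue update.

*b) Typical intervals:* Call a pair of integers $0\le u<t<H$ *light* if the event
$$B(u,t)\ge t-u-2\eta h\tag{22}$$
has probability below $N^{-5}$. There are at most $N^4$ pairs. With probability $1-o(1)$, no light pair satisfies (22).

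Fix a sample path in $\mathcal G$ on which no exposed slot contains an overdue update and no light pair satisfies (22). Since $M(0,H)\le H+\xi$ on $\mathcal G$, it suffices to show that such paths have $o(H)$ overdue updates, uniformly.

*c) Discarding few slots:* Partition the slots into consecutive cells of length $\lceil\xi\rceil$, and also into consecutive blocks of length $\lceil\omega L\rceil$. We discard three sets.

1. Discard the cells that do not meet the set $\mathcal T$ of Lem. 6. Their total length is $o(H)$.
2. Discard the blocks in which idle time plus the number of repeats exceeds $\eta h$. By Lem. 4(i), this quantity sums to $O(K\xi)$ over all blocks. The discarded length is $O(K\xi\omega L/h)=O(H\omega^{16}\sqrt N/h^2)=o(H)$.
3. In each block, group the remaining slots with $Q(t)<dh+2$ by the value of $\lfloor Q(t)/(\eta h)\rfloor$. There are $O(1)$ groups per block. From each group, discard the slots that lie less than $2L$ after its first slot. These are covered by intervals of total length $O(H/\omega)$.

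All discarded slots are covered by intervals of length at least $\xi$ and of total length $o(H)$. By Lem. 4(i), they contain $o(H)$ updates.

*d) The remaining slots:* Let slot $t$ remain. If $Q(t)\ge dh+2$, it contains no overdue update by a). Otherwise, let $u$ be the first slot of its group. Work conservation gives
$$M(u,t)=t-u+Q(t)-Q(u)-(\text{idle time in }(u,t]).$$
Since $B(u,t)$ is $M(u,t)$ minus the number of repeats, (22) holds. The pair $(u,t)$ is therefore not light.

Both $u$ and $t$ lie within $\lceil\xi\rceil$ of $\mathcal T$, and $2L\le t-u\le\lceil\omega L\rceil$. By Lem. 4(i), moving the endpoints into $\mathcal T$ changes an expected number $O(\xi)=o(s)$ of the indicators in $B$. Lem. 6 thus gives $\operatorname{Var}B(u,t)\ge(1-o(1))s/(2\delta)$. By Lem. 1 and $s\ell=h^2$,
$$\mathsf P\big[B(u,t)\ge t-u-2\eta h+(1-o(1))\rho\,\delta^{-1/2}h\big]\ge\varepsilon^\rho .$$
Slot $t$ is exposed, so it contains no overdue update. ∎

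#### 5) Proof of the lower bound in Theorem 1

Let $\delta^*$ be the infimum of the admissible numbers. By Lem. 5, $0\le\delta^*\le y+2$. Every $\delta>\delta^*$ is positive and admissible, so Lem. 7 gives $\delta^*\le y-\delta^{-1/2}$. Letting $\delta\downarrow\delta^*$ shows that $\delta^*>0$ and
$$y\ge\delta^*+(\delta^*)^{-1/2}\ge y^*.$$
This proves Th. 1. ∎

### C. Comparison with Time-Triggered, Event-Triggered, and Acknowledged Systems

**Theorem 2 (Other classes of policies).** *Under the assumptions of Th. 1, the following hold.*

*(a) The smallest $\Phi_\varepsilon$ of signal-agnostic policies is $\lambda N+(1+o(1))\sqrt{2\lambda N\ell}$. The time-triggered system attains this expansion.*

*(b) The smallest $\Phi_\varepsilon$ of renewal policies, as defined in Sec. III, is $\lambda N+(1+o(1))\lambda\sqrt{N\ell/2}$. An event-triggered system attains this expansion.*

*(c) If each sensor is told immediately when its own updates are delivered, there is a policy with $\Phi_\varepsilon\le\lambda N+O(N^{1/4}\ell^{1/2})$.*

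By (a) and (b), event triggering is asymptotically better than time triggering if $\lambda<4$, and worse if $\lambda>4$. By (b), timers that restart with each update do not improve the leading excess of the event trigger, as long as the inter-update law is non-arithmetic. Under (3), the excess in (c) is $o((N\ell)^{1/3})$.

*Proof.*

*a) Signal-agnostic policies:* In the time-triggered system, the information at the monitor is never older than $N+1$. The upper bound follows from (7).

Conversely, for $t\ge N$ at most $N-1$ deliveries occur in $(t-N+1,t]$. The information about some sensor thus has age at least $N-1$. Ages are independent of the signals, so the left side of (2) is at least $\mathsf P[C_1(0,N-1)>x]/N$. Apply Lem. 1 with $b=V=\lambda(N-1)$, and let $\rho\uparrow1$.

*b) Renewal policies:* The upper bound follows from Lem. 3(b), (6), and (7).

For the lower bound, let $\bar w$ be the mean inter-update time. If $\bar w<N$, the queue is overloaded. If $\bar w=\infty$, the time since the last update diverges in probability. In both cases $\Phi_\varepsilon=\infty$.

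Otherwise, the renewal theorem shows that the probability that a given sensor sends in $(t-r,t]$ converges to a continuous concave distribution function $F(r)\le r/N$. Choose $r_1,r_2$ with $F(r_1)=1-1/N$ and $F(r_2)=1/2$. Then $r_1\ge N-1$, and concavity gives $r_2\le r_1N/(2(N-1))$. Hence $r_1-r_2\ge N/2-1$.

Fix $\rho\in(0,1)$ and put $z=\rho\sqrt{(N-1)\ell/2}$. For large $t$, consider two independent events.

- Sensor $i$ is silent in $(t-r_1,t]$. This has probability at least $1/(2N)$.
- At least $(N-1)/2+z$ other sensors send in $(t-r_2,t]$. By Lem. 1 for the limiting binomial law, this has probability at least $\varepsilon^\rho/2$.

On the second event, $Q(t)\ge q:=((N-1)/2+z-r_2)^+$. If both occur, the information about sensor $i$ at time $t+q$ has age at least $r_1+q\ge N+z-2$.

By (7), the interval of length $N+z-2$ that ends at $t+q$ contains at least $\lambda(N+z)-O(\sqrt{N\ln N})$ events of sensor $i$, except with probability $N^{-2}$. This exception depends on sensor $i$ alone. Therefore
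$$\mathsf P\big[\Phi_i(t+q)\ge\lambda(N+z)-O(\sqrt{N\ln N})\big]\ge\frac{\varepsilon^\rho}{8N}>\varepsilon$$
for all $i$ and all large $t$. Let $\rho\uparrow1$.

*c) Acknowledgements:* Sensor $i$ sends its first update at time $i$. After each of its deliveries, it waits for $\alpha=\lceil\lambda N\rceil$ further events and then sends again.

Let $D_1<D_2<\dots$ be all delivery times, and let $\Gamma_j$ be the waiting period that starts at $D_j$. The $\Gamma_j$ are independent Erlang variables with distribution function $F$, and $D_j$ is determined by $\Gamma_1,\dots,\Gamma_{j-1}$. For fixed $u$,
$$X(u)=\sum_j\big(1_{D_j+\Gamma_j\le u}-F(u-D_j)\big)$$
is therefore a sum of martingale differences bounded by one. Since deliveries are at least one time unit apart, its predictable variance is at most $V=1+\int F(1-F)=O(\sqrt N)$.

Freedman's inequality [13] states that the tail bound in (7) holds for such a sum. Take $z=cN^{1/4}\ell^{1/2}$ with a large constant $c$, and let $t\ge8N$. Except with probability $o(\varepsilon)$, we have $|X|\le z$ at all grid times $t,t-1,\dots,t-7N$. For grid times $u<u'$, this gives
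$$M(u,u')\le\sum_j\big(F(u'-D_j)-F(u-D_j)\big)+2z\le u'-u+1+2z.$$

Let $u'\ge t-4N$ be a grid time. If the link is idle at some time in $[u'-2N,u']$, it follows that $Q(u')\le2z+O(1)$. Otherwise, deliveries occur at unit spacing throughout this interval. The number of sensors in a waiting period at $u'$ is then
$$\sum_{D_j\le u'}(1-F(u'-D_j))-X(u')\ge N-z-O(1).$$
Each sensor has at most one update in the queue, so $Q(u')\le z+O(1)$. Thus $Q\le3z$ throughout $[t-4N,t]$.

By (7), outside a further event of probability $o(\varepsilon)$, sensor $i$ sees at least $\alpha$ events in $(t-3N,t-N]$, and $O(z)$ events in every subinterval of $[t-4N,t]$ of length $3z$. Consider its last update generated by $t-3z$. This update was generated after $t-4N$, because an earlier one would have been delivered by $t-3N$ and followed by another by $t-N$. It is therefore delivered within time $3z$, and fewer than $\alpha$ events occur between its delivery and $t-3z$. Hence $\Phi_i(t)\le\alpha+O(z)$. ∎

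## VI. Conclusions

We determined the optimal DoI bound, to second order and with the exact constant, for many Poisson sensors that share a constant-rate link without feedback. In the regime (3), time-triggered and event-triggered systems both have an excess of order $\sqrt{N\ell}$. Anchoring the event trigger to a fixed schedule reduces it to $3(\lambda^2N\ell/4)^{1/3}$, and no feedback-free policy does asymptotically better. The analysis assumes identical independent sensors, synchronized clocks, and deterministic service. It does not cover a fixed violation probability, and we have not shown that the bound with acknowledgements is tight.
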